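# Near-optimal ordered Boolean matrix factorization with polynomially many tiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered Boolean matrix factorization (OBMF) summarizes a binary matrix by $k$ tiles that become contiguous once the rows and columns are reordered. Tatti and Miettinen showed that its error cannot be approximated within any factor in polynomial time, unless P = NP. We study how many additional tiles are needed to come close to the optimum.

For every fixed $\varepsilon\in(0,1/2]$, we give a deterministic polynomial-time algorithm whose error is within $1+\varepsilon$ of the best $k$-tile error, using $(2k+2)^{O(\varepsilon^{-3/2}\log(1/\varepsilon))}$ tiles. The exponent must grow: for every $\gamma>0$ and all sufficiently small $\varepsilon$, the exponent $\varepsilon^{-1+\gamma}$ is impossible unless P = NP. If the tiles carry real weights, our bounds meet, and the best exponent is $\varepsilon^{-1/2+o(1)}$ unless P = NP. Finally, if the best $k$-tile factorization has relative error at most $\varepsilon^2$, we reach relative error $O(\varepsilon)$ with only $O_\varepsilon(k^{2-\varepsilon/3})$ tiles.

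## 1 Introduction

A Boolean factorization describes binary data as a union of tiles. Such a description is easiest to read when all the tiles fit in one picture. For this reason, Tatti and Miettinen [16] required both factor matrices to have the consecutive ones property. The tiles then become rectangles in a reordered matrix, or ribbons in a drawing of a graph.

They proved that deciding whether $k$ such tiles can reach zero error is NP-complete. This excludes every multiplicative guarantee at rank $k$, and they proposed a heuristic instead. Their theorem leaves open whether an efficient algorithm can match the best $k$ tiles by drawing more of them, without letting the number depend on the size of the data.

In this paper we show that it can, up to a factor $1+\varepsilon$, and that the price is $k^{\mathrm{poly}(1/\varepsilon)}$ tiles. Write the number of tiles as $(2k+2)^b$. For fixed small $\varepsilon$, our bounds on $b$ are as follows, where $\gamma>0$ is any constant.

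| Tiles | Achievable in polynomial time | Impossible unless P = NP |
|---|---|---|
| Boolean | $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ | $\varepsilon^{-1+\gamma}$ |
| Real-weighted | $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ | $\varepsilon^{-1/2+\gamma}$ |

Here $k$ is part of the input and the data are arbitrary. Thus every accuracy can be bought with polynomially many tiles, but no single polynomial buys every accuracy. The Boolean bounds also hold for the cyclic and symmetric problems of [16]. We do not close the gap between the powers $1$ and $3/2$.

The difficulty lies in coordinating the two sides. Good groupings of the rows can be found efficiently, and so can good groupings of the columns, but they may explain different parts of the data. We solve a concave relaxation that yields a list of groupings for each side. A sample of $\ell$ groupings from each list adds $O(\ell)$ to the exponent and provides $\ell^2$ pairs that may fit together. The lower bound for weighted tiles shows that this quadratic gain is essentially the best possible.

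We also consider data that have a nearly exact factorization. There, the geometry of contiguous tiles lets us reach small relative error with subquadratically many tiles.

Section 2 defines the problems and states the lower bound. Section 3 presents the main algorithm, Section 4 treats nearly exact data, and Section 5 gives the extensions. Earlier work is discussed in Section 6, and Section 7 concludes. The proofs are collected in Appendix A.

## 2 Preliminary notation and problem definitions

### 2.1 Notation

The data matrix $D$ has size $n\times m$. We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\circ$ for the Boolean matrix product, and $z_+=\max(z,0)$.

A binary matrix is *unimodal* if some order of its columns makes the ones in every row consecutive. An *ordered factorization of rank $k$* is a product $Z=X^T\circ Y$, where $X$ and $Y$ are unimodal and have $k$ rows. Corresponding rows of $X$ and $Y$ define a *tile*. The *error* of $Z$ is $\|D-Z\|^2$, and its *relative error* is $\|D-Z\|^2/\|D\|^2$.

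### 2.2 Problem definitions

**Problem 1 (OBMF [16]).** Given a binary matrix $D$ and an integer $k\ge1$, find an ordered factorization of rank $k$ with the smallest error.

We denote this error by $\mathrm{OPT}$. Our subject is the following relaxation, in which $\varepsilon$ and $b$ are constants.

**Problem 2 ($(\varepsilon,b)$-OBMF).** Given $D$ and $k$, find an ordered factorization of rank at most $(2k+2)^b$ and error at most $(1+\varepsilon)\mathrm{OPT}$.

Our first result says that $b$ must grow almost linearly in $1/\varepsilon$.

**Theorem 2.1.** *For every $\gamma>0$ and every sufficiently small $\varepsilon>0$, the problem $(\varepsilon,\varepsilon^{-1+\gamma})$-OBMF is NP-hard.*

## 3 Iterative refinement algorithm

This section develops our main result.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2]$ there is $b=O(\varepsilon^{-3/2}\log(1/\varepsilon))$ such that $(\varepsilon,b)$-OBMF can be solved deterministically in time $(nm)^{O(\varepsilon^{-4})}$.*

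### 3.1 Expressing factorizations with grids

We identify a partition of the rows with the orthogonal projection $P$ that averages within its classes. A partition $Q$ of the columns is treated in the same way. The pair $(P,Q)$ is a *grid*, and the product of a row class and a column class is a *cell*. An *$r$-grid* has at most $r$ classes on each side.

The matrix $p=PDQ$ replaces every entry by the mean of its cell. Rounding $p$, with ties going to zero, gives a best binary matrix that is constant on cells. Its error is

$$\mathrm{err}(P,Q)=\sum_e\min(p_e,1-p_e)=\frac{nm}{2}-\sum_e\left|p_e-\tfrac12\right|,$$

where $e$ ranges over the entries. Refining a grid never increases this error. Since $\|D-p\|^2=\sum_e p_e(1-p_e)$, we have

$$\|D-p\|^2\le \mathrm{err}(P,Q)\le 2\|D-p\|^2. \tag{1}$$

From now on, let $K=2k+1$.

**Lemma 3.2.**

1. *An ordered factorization of rank $k$ is constant on the cells of some $K$-grid.*
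2. *A binary matrix that is constant on the cells of an $r$-grid has an ordered factorization of rank at most $r^2$.*
3. *For an absolute constant $C\ge1$, we can find in polynomial time a $K$-grid with $\|D-PDQ\|^2\le C\|D-Z\|^2$ for every real matrix $Z$ that is constant on the cells of some $K$-grid.*

We start from the grid in part 3 and denote its error by $E_0$. By (1), $E_0\le 2C\cdot\mathrm{OPT}$.

A *$K$-split* of a partition divides each class into at most $K$ parts. An *$\ell$-step refinement* divides each class into at most $(K+1)^\ell$ parts. For grids, these terms apply to both sides. Intersecting the current grid with the grid of an optimal solution gives a $K$-split with error at most $\mathrm{OPT}$. Our aim is to compete with this unknown split using few steps.

### 3.2 Refining one side

On a single side, the task is a clustering problem, and standard tools suffice.

**Lemma 3.3.** *Given a matrix $M$, a row partition $P$, and $\zeta\in(0,1]$, we can find in time $(nm)^{O(1/\zeta)}$ a 1-step refinement $P'$ such that every $K$-split $P^*$ of $P$ satisfies*

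$$\|P'M\|^2\ge \tfrac12\|P^*M\|^2-\zeta\|M\|^2.$$

### 3.3 Refining both sides

Let $R$ be a matrix with $\|R\|\le1$. We call $\|P'RQ'\|^2$ the *energy* of a refinement $(P',Q')$. This is bilinear in the two projections. We replace it by

$$\min_{\|M\|\le1}\ \langle M,\bar PM\rangle+\langle R-M,(R-M)\bar Q\rangle, \tag{2}$$

where $\bar P$ and $\bar Q$ are averages of projections. Expression (2) is concave in $(\bar P,\bar Q)$. Moreover, the two sides separate once $M$ is fixed, so Lemma 3.3 applies.

**Lemma 3.4.** *Let $\eta\in(0,1]$ and $T=\lceil128/\eta\rceil$. In time $(nm)^{O(\eta^{-2})}$ we can compute 1-step refinements $P_1,\dots,P_T$ and $Q_1,\dots,Q_T$ with the following property. If some $K$-split has energy at least $\eta$, then (2) is at least $\eta/32$ for the averages $\bar P$ and $\bar Q$ of the two lists.*

Next we take the common refinement of a few members of each list.

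**Lemma 3.5.** *Let $\eta\in(0,1]$, and let $B$ be an integer with $1\le B\le32/\eta$. There is a procedure $\mathrm{Step}(R,\eta,B)$, running in time $(nm)^{O(\eta^{-2})}$, that either fails or returns an integer $1\le\ell\le B$ and an $\ell$-step refinement with energy at least*

$$\frac{\ell B\eta^2}{2^{14}\ln(64/\eta)}.$$

*It does not fail if some $K$-split has energy at least $\eta$.*

Note that the guaranteed energy *per step* grows with the budget $B$.

### 3.4 Turning energy into Boolean error

A small change in a cell mean affects the rounding only if that mean is close to $1/2$. We therefore group the entries by $\beta_e=|p_e-1/2|$, where $p$ refers to the current grid.

The algorithm runs in phases $g=1,\frac12,\frac14,\dots$. Phase $g$ starts with error at most $\mathrm{OPT}+gE_0$ and halves the second term. It uses the parameters

$$\mu_j=2^j g/32,\qquad \eta_j=\mu_0^2\,2^{\lfloor3j/4\rfloor},\qquad B_j=\lceil\sqrt{\mu_j}/\eta_j\rceil$$

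for all $j\ge0$ with $\mu_j\le1/2$. The *levels* are

$$\Omega_0=\{e:\beta_e\le\mu_0\},\qquad \Omega_j=\{e:\mu_j/2<\beta_e\le\mu_j\}\quad(j\ge1).$$

Let $R_j$ equal $(D-p)/\sqrt{E_0}$ on $\Omega_j$ and zero elsewhere. By (1), $\|R_j\|\le1$. We also have $B_j\eta_j\le2$, so Lemma 3.5 applies.

> **Algorithm 1: Iterative refinement**
>
> 1. Compute the grid $(P,Q)$ of Lemma 3.2 and its error $E_0$. If $E_0=0$, go to line 3.
> 2. For $g=1,\frac12,\frac14,\dots$, as long as $g>\varepsilon/(2C)$, repeat the following.
>    - Compute the matrices $R_j$ for the current grid.
>    - If $\mathrm{Step}(R_j,\eta_j,B_j)$ succeeds for some $j$, adopt its grid. This is a *move at level $j$*.
>    - End the phase if all calls failed, or if the error has fallen by at least $gE_0/2$ during the phase.
> 3. Round $PDQ$ and return one tile for each cell of ones.

The next lemma shows that a phase does not end too early.

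**Lemma 3.6.** *If the current error exceeds $\mathrm{OPT}+gE_0/2$, then some call $\mathrm{Step}(R_j,\eta_j,B_j)$ succeeds.*

The lowest levels have the smallest thresholds $\eta_j$. Fortunately, little energy can be collected there before the error drops.

**Lemma 3.7.** *Consider the moves of one phase up to any time at which the error has fallen by less than $gE_0/2$. Those at level $j$ have total energy at most $80\mu_j$.*

Together, these lemmas bound a phase by $O(g^{-3/2}\log(2/g))$ steps, which gives Theorem 3.1.

## 4 Nearly exact decomposition

Drawing a $K$-grid cell by cell may already take about $k^2$ tiles. We can do better by allowing an additive error.

**Theorem 4.1.** *For every fixed $\varepsilon\in(0,1/2]$, we can find in polynomial time an ordered factorization of rank $O_\varepsilon(k^{2-\varepsilon/3})$ and error $O(\varepsilon\|D\|^2+\mathrm{OPT}/\varepsilon)$, where the constant in the error bound is absolute. In particular, if $\mathrm{OPT}\le\varepsilon^2\|D\|^2$, the relative error is $O(\varepsilon)$.*

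The proof uses the geometry of the tiles. Away from their corners, a union of contiguous tiles is the union of two matrices: one with few distinct rows, and one with far fewer distinct columns. We can afford many attempts at the second matrix, after which one attempt at the first is enough. Each attempt uses the following lemma.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1/2]$. Let $M$ have entries in $\{1,0,-1/\varepsilon\}$, of which at most $w$ are nonnegative. Given $r$, we can find in polynomial time a binary matrix $H$ with at most $r\lceil\ln(1/\varepsilon)\rceil+1$ distinct rows such that*

$$\langle M,H\rangle\ge\max\bigl(0,\ \langle M,H^*\rangle-2\varepsilon w\bigr)$$

*for every binary $H^*$ with at most $r$ distinct rows. Rows or columns that are equal in $M$ are equal in $H$.*

## 5 Weighted, cyclic, and symmetric decompositions

Suppose that each tile has a real weight and that overlapping weights add. The approximation is then $X^T\operatorname{diag}(c)\,Y$ in ordinary arithmetic, with $X$ and $Y$ unimodal. Define *weighted $(\varepsilon,b)$-OBMF* as in Problem 2, with weighted tiles in both the output and the benchmark. Here our two bounds meet.

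**Theorem 5.1.** *For every fixed $\varepsilon\in(0,1/2]$, weighted $(\varepsilon,b)$-OBMF can be solved in polynomial time for all rational matrices with $b=O(\varepsilon^{-1/2}\log(1/\varepsilon))$. For every $\gamma>0$ and all sufficiently small $\varepsilon$, it is NP-hard with $b=\varepsilon^{-1/2+\gamma}$, even for binary matrices.*

Tatti and Miettinen also define three Boolean variants. In the cyclic variant, intervals may wrap around. In the symmetric variant, a symmetric $D$ is approximated by $(X^T\circ Y)\lor(Y^T\circ X)$, with one order serving both factors. The third variant is both cyclic and symmetric.

**Corollary 5.2.** *Theorems 2.1 and 3.1 hold for all three variants.*

## 6 Related Work

OBMF was introduced in [16], together with its hardness at rank $k$ and a heuristic based on pq-trees. Unordered Boolean factorization is surveyed in [12]. It has approximation schemes for fixed rank [3, 5], with running times at least exponential in the rank. Exact decompositions into disjoint contiguous tiles are used in graph algorithms, where they are called interval biclique partitions; see [4].

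Grids are the object of *co-clustering*. Clustering the two sides separately is known to give a constant-factor approximation [1, 15], and Lemma 3.2(3) is that observation. It yields a constant factor for OBMF with $O(k^2)$ tiles, which is the closest earlier guarantee that we know of.

For one-sided clustering, additional centers are known to give a factor $1+\varepsilon$; see [8]. Lemmas 3.3 and 4.2 follow this approach, combining sampled means [9] with greedy selection [14]. Theorem 2.1 shows that accuracy is much more expensive when both sides must be grouped.

Refining a partition while the energy grows is the method behind *weak regularity* [6]. Expression (2) is the quadratic form of a parallel sum [2], and we optimize it using the usual analysis of online gradient descent [17]. The ingredients that we add are the use of (2) to coordinate the two sides, its rounding in Lemma 3.5, and the accounting in Section 3.4.

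Our lower bound starts from the projection games of Minzer and Zheng [13]. Its class-splitting procedure is a simple form of the decompositions used in communication complexity [7].

## 7 Conclusions

We showed that $k^{\mathrm{poly}(1/\varepsilon)}$ tiles suffice for approximating the error of OBMF within $1+\varepsilon$ in polynomial time, and that they are necessary unless P = NP. For weighted tiles we determined the power of $1/\varepsilon$ in the exponent. For Boolean tiles it lies between $1$ and $3/2$, and its exact value remains open.

The degree of our running time grows quickly with $1/\varepsilon$, and we have not implemented the algorithms. The main cost is the enumeration of candidate centers in Lemma 3.3, so a faster clustering routine would be the first step towards a practical version.

## References

1. A. Anagnostopoulos, A. Dasgupta, and R. Kumar. A constant-factor approximation algorithm for co-clustering. *Theory Comput.*, 8, 2012.
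2. W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26, 1969.
3. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.
4. É. Bonnet, C. Geniet, E. J. Kim, and S. Moon. Fast shortest path in graphs with sparse signed tree models and applications. arXiv:2602.16605, 2026.
5. F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. arXiv:1807.07156, 2018.
6. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.
7. M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45, 2016.
8. D. Hsu and M. Telgarsky. Greedy bi-criteria approximations for $k$-medians and $k$-means. arXiv preprint, 2016.
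9. M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*, 1994.
10. K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48, 2001.
11. R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
12. P. Miettinen and S. Neumann. Recent developments in Boolean matrix factorization. In *IJCAI*, 2020.
13. D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *STOC*, 2024.
14. G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 14, 1978.
15. K. Puolamäki, S. Hanhijärvi, and G. C. Garriga. An approximation ratio for biclustering. *Inf. Process. Lett.*, 108, 2008.
16. N. Tatti and P. Miettinen. Boolean matrix factorization meets consecutive ones property. In *SDM*, 2019. arXiv:1901.05797.
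17. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proofs

We may assume $k<nm$, since otherwise every 1 can have its own tile.

### A.1 The lower bound

**Proof of Theorem 2.1.** We may assume $\gamma<1/2$.

*The source problem.* A projection game consists of a bipartite graph with edge set $\mathcal E$, a label set for each side, and a map $\pi_e$ from left labels to right labels for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that can be satisfied.

Minzer and Zheng [13] prove the following. For every $\gamma'>0$, every sufficiently large power of two $L_0$, and every $\delta>0$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $L_0^{-1+\gamma'}$ in projection games with at most $L_0$ labels per side.

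We may take the graph to be unweighted and simple, at the cost of an arbitrarily small constant change in the value. Weights are removed by rounding them and repeating edges. To remove parallel edges, name the edges by distinct nonzero elements of a large prime field $\mathbb F_r$. Replace every vertex $u$ by copies $(u,\alpha)$, where $\alpha\in\mathbb F_r^3$. Join $(u,\alpha)$ and $(v,\alpha')$ by a copy of $e=(u,v)$ when $\alpha\cdot\alpha'=e$.

Every edge gets $p^5-p^2$ copies with $p=r$, so the value does not decrease. By orthogonality of characters, any $A,A'\subseteq\mathbb F_r^3$ contain $|A||A'|/r\pm r^{9/2}$ pairs with a given inner product. Given a labeling of the copies, let each original vertex imitate a random copy. This changes the expected satisfied fraction by $O(L_0^2/\sqrt r)$.

Put $L=L_0+1$, which is odd. Pad both label sets to $[L]$, duplicating left labels and adding unused right labels. With $\gamma'=\gamma/4$, it is then NP-hard to distinguish value at least $1/2$ from value at most $s=L^{-1+\gamma/2}$.

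*The matrix.* Choose a prime $q\ge|\mathcal E|$ of polynomial size that is also large in terms of $L$. Below, $o(1)$ tends to zero as $q$ grows with $L$ fixed, uniformly in the game.

Let $\chi(z)=1$ if $z\in\mathbb F_q$ is a square, including zero, and let $\chi(z)=-1$ otherwise. Weil's bound [11, Theorem 5.41] implies that if $z_1$ differs from each of $z_2,\dots,z_d$, then

$$\Bigl|\mathbb E_{t\in\mathbb F_q}\prod_{i=1}^d\chi(t+z_i)\Bigr|\le 2d/\sqrt q. \tag{3}$$

The rows of $D$ are the pairs $(u,x)$, and the columns are the pairs $(v,y)$. Here $u$ is a left vertex, $v$ is a right vertex, and $x,y\in\mathbb F_q^L$. The block of a non-edge $(u,v)$ is zero. In the block of an edge with map $\pi$, set

$$\xi_a=\chi(x_a+y_{\pi(a)}),\qquad W=\operatorname{sign}\sum_{a=1}^L\xi_a,\qquad D=(1+W)/2.$$

Let $k=|\mathcal E|q^2$, and let $F=|\mathcal E|q^{2L}$ be the number of entries in edge blocks.

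Write $\xi_S=\prod_{a\in S}\xi_a$, and expand the majority function as $W=\sum_Sc_S\xi_S$. The coefficients depend only on $|S|$, and they satisfy $c_\emptyset=0$ and $\sum_Sc_S^2=1$. The singleton coefficient is

$$\iota=2^{1-L}\binom{L-1}{(L-1)/2}\ge\frac1{\sqrt{2L}}.$$

For $S\ne\emptyset$ and any functions $f,h$ with values in $[-1,1]$, we have

$$\mathbb E_{x,y}\,f(x)h(y)\xi_S=o(1). \tag{4}$$

Indeed, by Cauchy–Schwarz, its square is at most $\mathbb E_{y,y'}|\mathbb E_x\,\xi_S(x,y)\xi_S(x,y')|$. Fix $a\in S$. The event $y_{\pi(a)}=y'_{\pi(a)}$ has probability $1/q$. Outside this event, averaging over $x_a$ gives $o(1)$ by (3).

*Games of large value.* Take a labeling $a(\cdot)$ that satisfies half of the edges. Sort the rows by $(u,x_{a(u)})$ and the columns by $(v,y_{a(v)})$. In the block of a satisfied edge, use the matrix $(1+\xi_{a(u)})/2$, which needs at most $q^2$ contiguous tiles. Use zero elsewhere.

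By (4), the error rate is $(1-\iota)/2+o(1)$ in satisfied edge blocks and $1/2+o(1)$ in the other edge blocks. Hence

$$\mathrm{OPT}\le F\Bigl(\frac12-\frac1{6\sqrt L}\Bigr). \tag{5}$$

*Games of small value.* Suppose that the value is at most $s$. Let $Z$ have rank at most $(2k+2)^b$, where $b=L^{1/2-\gamma/3}$. Since $k\le q^3$, Lemma 3.2(1) shows that $Z$ is constant on the cells of a $q^\ell$-grid, with $\ell=\lceil5b\rceil$. Split the classes according to their vertices.

Now apply the following procedure to each class $A$, starting with $I=\emptyset$. While $A$ is nonempty and some condition $x_a=z$, with $a\notin I$, holds on at least a $q^{-1/2}$ fraction of the current $A$, remove these rows and process them recursively with $I\cup\{a\}$. Any remaining rows form a final class with *list* $I$. Treat the columns in the same way.

In a final class, every listed coordinate is constant. Every other coordinate takes each value with probability less than $q^{-1/2}$.

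A call makes at most $\sqrt q\,L\ln q+1\le q^{2/3}$ recursive calls. For one vertex, there are therefore at most $q^{\ell+2d/3}$ calls at depth $d$. Each contains at most a $q^{-d}$ fraction of the rows of that vertex. Taking $d=3\ell+3$, all but a $1/q$ fraction of these rows have lists of size at most $d$. The same holds for columns.

Within an edge block, write $I(x)$ and $J(y)$ for the lists, and put

$$N=N(x,y)=\{a\in I(x):\pi(a)\in J(y)\}.$$

Label each vertex by choosing one of its rows or columns at random, and then a random member of the list. If the list is empty, choose any label. When both lists have size at most $d$, the edge is satisfied with probability at least $|N|/d^2$. Consequently,

$$\mathbb E_{e,x,y}|N|\le d^2s+o(1). \tag{6}$$

Let $\Pi$ denote averaging over the final cells of an edge block. We claim that

$$\mathbb E_{x,y}\bigl(\Pi\xi_S-\mathbf 1[S\subseteq N]\,\xi_S\bigr)^2=o(1). \tag{7}$$

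If $S\subseteq N$, then $\xi_S$ is constant on the cell, which contributes nothing. There are two other kinds of cells.

First consider those with $S\not\subseteq I(x)$. By Jensen's inequality, their contribution is at most

$$\mathbb E_{x,x'}\ \mathbf 1[S\not\subseteq I(x)]\ \bigl|\mathbb E_y\,\xi_S(x,y)\xi_S(x',y)\bigr|,$$

where $x$ is uniform and $x'$ is drawn uniformly from its class. For each such class, fix $a\in S\setminus I(x)$. The probability that $x$ has a repeated coordinate is at most $L^2/q$. The probability that $x_a$ equals a coordinate of $x'$ is at most $L/\sqrt q$. If neither occurs, averaging over $y_{\pi(a)}$ gives $o(1)$ by (3).

Next consider the cells with $\pi(S)\not\subseteq J(y)$. Exchange the roles of the sides, and fix $a\in S$ with $\pi(a)\notin J(y)$. With probability at least $1-q^{-1/2}$ we have $y_{\pi(a)}\ne y'_{\pi(a)}$, and averaging over $x_a$ then gives $o(1)$. This proves (7).

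By (7), $\Pi W$ is within $o(1)$ of $\sum_{S\subseteq N}c_S\xi_S$ in mean square. Expand the square of this sum. The event $S\cup S'\subseteq N$ is the conjunction of a condition on $x$ and a condition on $y$. Thus (4) makes all terms with $S\ne S'$ negligible, and

$$\mathbb E_{x,y}(\Pi W)^2=\mathbb E_{x,y}\sum_{S\subseteq N}c_S^2+o(1)\le\frac{\mathbb E_{x,y}|N|}{L}+o(1).$$

The inequality holds because $N$ contains at most an $|N|/L$ fraction of the subsets of each positive size. Since $d^2s=O(L^{-\gamma/6})$, inequality (6) gives, for large $L$ and $q$,

$$\mathbb E_{e,x,y}(\Pi W)^2\le\frac1{36L}. \tag{8}$$

The matrix $Z$ is binary and constant on cells, so

$$\|D-Z\|^2\ge \frac F2\bigl(1-\mathbb E_{e,x,y}|\Pi W|\bigr)\ge F\Bigl(\frac12-\frac1{12\sqrt L}\Bigr).$$

The ratio of this bound to (5) exceeds $1+1/(6\sqrt L)$.

Finally, choose the largest $L$ of the permitted form with $\varepsilon\le1/(6\sqrt L)$. Then $L=\Theta(\varepsilon^{-2})$, and $b\ge\varepsilon^{-1+\gamma}$ for small $\varepsilon$. The error of a solution to $(\varepsilon,\varepsilon^{-1+\gamma})$-OBMF therefore distinguishes the two kinds of games. ∎

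### A.2 The refinement algorithm

**Proof of Lemma 3.2.** The endpoints of $k$ intervals cut an order into at most $2k+1$ segments, which proves part 1. For part 2, make every class contiguous and use one tile for each cell of ones.

For part 3, apply a deterministic constant-factor $K$-means algorithm [10] to the rows, and separately to the columns. Since $Z$ has at most $K$ distinct rows and at most $K$ distinct columns, both clustering optima are at most $\|D-Z\|^2$. Now use

$$\|D-PDQ\|^2=\|D-PD\|^2+\|P(D-DQ)\|^2\le\|D-PD\|^2+\|D-DQ\|^2. \qquad ∎$$

We will twice use the following form of the greedy theorem [14]. Suppose that each candidate has a profit for each row. Give a set of candidates the value obtained when every row takes its best profit from the set, or zero if that is larger. This function is monotone and submodular. Hence $tr$ greedy choices reach at least a $1-e^{-t}$ fraction of the best value of $r$ candidates.

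**Proof of Lemma 3.3.** We treat each class of $P$ separately and add the resulting inequalities. Let the profit of a vector $c$ for a row $z$ be $2\langle z,c\rangle-\|c\|^2$. For a set $A$ of rows with mean $\bar z$, the total profit is $|A|(\|\bar z\|^2-\|c-\bar z\|^2)$.

The candidates are the means of all multisets of $s=\lceil1/\zeta\rceil$ rows. If $c$ is the mean of $s$ independent random rows of $A$, then

$$\mathbb E\,|A|\,\|c-\bar z\|^2\le\zeta\sum_{z\in A}\|z\|^2.$$

Thus some $K$ candidates have value at least $\|P^*M\|^2-\zeta\|M\|^2$, and $K$ greedy choices reach at least half of this. Assign each row to its best choice or to the zero vector. This defines $P'$ with at most $K+1$ parts. Replacing the vectors by the means of these parts can only increase the profit, which then equals $\|P'M\|^2$. ∎

**Proof of Lemma 3.4.** Start with $M_1=0$. In round $t$, apply Lemma 3.3 with $\zeta=\eta/(8T)$ to the rows of $M_t$ and to the columns of $R-M_t$. This gives $P_t$ and $Q_t$. Define

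$$f_t(M)=\|P_tM\|^2+\|(R-M)Q_t\|^2,\qquad G_t=P_tM_t-(R-M_t)Q_t,$$

and set $M_{t+1}=M_t-G_t/4$.

The function $f_t$ is convex and has gradient $2G_t$ at $M_t$. Also, $\|G_t\|^2\le2f_t(M_t)$. Hence every $M$ satisfies

$$\|M_{t+1}-M\|^2\le\|M_t-M\|^2+\tfrac14f_t(M)-\tfrac18f_t(M_t). \tag{9}$$

Taking $M=0$ gives $\|M_t\|^2\le T/4$, so $\|M_t\|^2+\|R-M_t\|^2\le T$.

Suppose that the $K$-split $(P^*,Q^*)$ has energy at least $\eta$. Then

$$\|P^*M_t\|+\|(R-M_t)Q^*\|\ge\|P^*RQ^*\|\ge\sqrt\eta.$$

The squares of the two terms on the left add up to at least $\eta/2$. By Lemma 3.3, $f_t(M_t)\ge\eta/4-\zeta T=\eta/8$. Summing (9) for any $M$ with $\|M\|\le1$, we obtain

$$\frac1T\sum_tf_t(M)\ge\frac\eta{16}-\frac4T\ge\frac\eta{32}.$$

The left side is the function minimized in (2). ∎

**Proof of Lemma 3.5.** Compute the lists of Lemma 3.4. For every $\ell\le B$, try the common refinements of at most $\ell$ members from each list. Return any choice that has the required energy. There are at most $B4^T$ choices. We show that one succeeds if some $K$-split has energy at least $\eta$.

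Take orthonormal eigenbases of $\bar P$ and $\bar Q$, with eigenvalues $\lambda_i,\nu_j\in[0,1]$. Let $r_{ij}$ be the entries of $R$ in these bases. In (2), choose $M$ with entries $r_{ij}\nu_j/(\lambda_i+\nu_j)$, reading $0/0$ as zero. This gives

$$\frac\eta{32}\le\sum_{i,j}r_{ij}^2\frac{\lambda_i\nu_j}{\lambda_i+\nu_j}\le\sum_{i,j}r_{ij}^2\min(\lambda_i,\nu_j)=\int_0^1\omega(\sigma)\,d\sigma,$$

where $\omega(\sigma)$ is the sum of $r_{ij}^2$ over the pairs with $\min(\lambda_i,\nu_j)\ge\sigma$. Since $\omega\le1$, the interval $[\eta/64,1]$ contributes at least $\eta/64$. So some $\sigma$ in this interval satisfies

$$\sigma\,\omega(\sigma)\ge\frac{\eta}{64\ln(64/\eta)}. \tag{10}$$

Put $\ell=\min(B,\lfloor1/\sigma\rfloor)$. Then

$$1\ge\ell\sigma\ge\min(B\sigma,1/2)\ge B\eta/64. \tag{11}$$

Draw $\ell$ independent uniform members of the row list. Let $P'$ be their common refinement and $\hat P$ their average. We have $\mathbb E\hat P=\bar P$ and $\mathbb E\hat P^2\preceq\bar P^2+\bar P/\ell$, where $\preceq$ is the positive semidefinite order.

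The range of $P'$ contains that of $\hat P$. Therefore all vectors $z,u$ satisfy

$$\langle z,P'z\rangle\ge2\langle z,\hat Pu\rangle-\|\hat Pu\|^2.$$

Take $u=(\bar P+I/\ell)^{-1}z$ and pass to expectations. We obtain $\mathbb EP'\succeq h(\bar P)$, where $h(\lambda)=\ell\lambda/(1+\ell\lambda)$.

Choose $Q'$ independently in the same way. Then

$$\mathbb E\|P'RQ'\|^2=\operatorname{tr}\bigl(R^T\,\mathbb E[P']\,R\,\mathbb E[Q']\bigr)\ge\sum_{i,j}r_{ij}^2h(\lambda_i)h(\nu_j)\ge\frac{(\ell\sigma)^2}{4}\,\omega(\sigma).$$

By (10) and (11), this is at least the required energy. ∎

In the next two proofs, we use the fact that at most $4E_0$ entries have $\beta_e\le1/4$. Indeed, each such entry contributes at least $1/4$ to the current error, which is at most $E_0$.

**Proof of Lemma 3.6.** Let $(P^*,Q^*)$ be a $K$-split with error at most $\mathrm{OPT}$, and put $\delta=P^*DQ^*-p$. Each level is a union of current cells, so the energy of this split for $R_j$ is $\sum_{e\in\Omega_j}\delta_e^2/E_0$.

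Write $x=p-1/2$, and let $s_e$ be the sign of $x_e$, taking $s_e=1$ at zero. Since $\delta$ sums to zero on each current cell, the split lowers the error by

$$\sum_e\bigl(|x_e+\delta_e|-s_e(x_e+\delta_e)\bigr)\le2\sum_e(|\delta_e|-\beta_e)_+.$$

Consequently, $\sum_e(|\delta_e|-\beta_e)_+>gE_0/4$.

Suppose that all calls fail. Then the energy for each $R_j$ is less than $\eta_j$. By Cauchy–Schwarz, $\Omega_0$ contributes at most $\sqrt{4E_0\cdot\eta_0E_0}=2\mu_0E_0$ to the last sum. On $\Omega_j$ with $j\ge1$, we use

$$(|\delta_e|-\beta_e)_+\le\frac{\delta_e^2}{4\beta_e}\le\frac{\delta_e^2}{2\mu_j}.$$

The whole sum is therefore at most

$$2\mu_0E_0+\frac{\mu_0E_0}{2}\sum_{j\ge1}2^{-j/4}<5\mu_0E_0<gE_0/4,$$

a contradiction. ∎

**Proof of Lemma 3.7.** Write $\mu=\mu_j$. A move with energy $\theta$ lowers $\|D-p\|^2$ by at least $\theta E_0$. By (1), the total energy is at most $1$, which settles the case $\mu>1/8$.

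For $\mu\le1/8$, define the differentiable convex function

$$\varphi(x)=\begin{cases}\mu+x^2/(4\mu),&|x|\le2\mu,\\ |x|,&|x|>2\mu.\end{cases}$$

If $|x|\le\mu$ and $|\delta|\le1$, then

$$\varphi(x+\delta)-\varphi(x)-\varphi'(x)\delta\ge\delta^2/4. \tag{12}$$

Indeed, the left side equals $\delta^2/(4\mu)$ for $|\delta|\le\mu$. By convexity, it is at least $|\delta|/4$ for $|\delta|\ge\mu$.

Consider the potential $\Phi=\sum_e\varphi(p_e-1/2)$. In any refinement, the changes of $p$ sum to zero on each old cell. Hence $\Phi$ never decreases. By (12), a move at level $j$ with energy $\theta$ raises it by at least $\theta E_0/4$.

On the other hand, $\varphi(x)-|x|$ lies in $[0,\mu]$ and vanishes for $|x|\ge1/4$. Thus

$$0\le\Phi-\bigl(nm/2-\mathrm{err}(P,Q)\bigr)\le4\mu E_0$$

at all times. Up to the time in question, $\Phi$ has risen by at most $gE_0/2+4\mu E_0\le20\mu E_0$. The total energy is therefore at most $80\mu$. ∎

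**Proof of Theorem 3.1.** The first phase starts with error $E_0\le\mathrm{OPT}+E_0$. If phase $g$ starts with error at most $\mathrm{OPT}+gE_0$, the stopping rule and Lemma 3.6 show that it ends with error at most $\mathrm{OPT}+gE_0/2$. The last phase has $g/2\le\varepsilon/(2C)$, so the final error is at most $(1+\varepsilon)\mathrm{OPT}$.

We now count the steps in phase $g$. Set aside its last move, which uses at most $\max_jB_j$ steps. By Lemmas 3.5 and 3.7, the other moves at level $j$ use at most

$$\frac{80\mu_j\cdot2^{14}\ln(64/\eta_j)}{B_j\eta_j^2}=O\bigl(B_j\log(2/g)\bigr)$$

steps. Since $B_j=O(g^{-3/2}2^{-j/4})$, the phase uses $O(g^{-3/2}\log(2/g))$ steps.

Summing over the phases gives $S=O(\varepsilon^{-3/2}\log(1/\varepsilon))$ steps. The final grid has at most $(K+1)^{S+1}$ classes per side, so the rank is at most $(2k+2)^{2S+2}$.

Every $\eta_j$ is $\Omega(\varepsilon^2)$, which gives the running time. The factor $1/\sqrt{E_0}$ only rescales the matrices and can be absorbed into the thresholds, so rational arithmetic suffices. ∎

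### A.3 Nearly exact data

**Proof of Lemma 4.2.** For every multiset of $s=\lceil16\varepsilon^{-5}\rceil$ rows of $M$, take as a candidate the indicator of the positive coordinates of its mean. The profit of a candidate for a row is their inner product.

Consider a set $A$ of rows on which $H^*$ is constant, and sample the multiset from $A$. In a given column, let $\rho$ be the fraction of nonnegative entries within $A$. Let $z$ be the mean within $A$, and let $\hat z$ be the sample mean. Then

$$\mathbb E(\hat z-z)^2\le\frac{4\rho}{\varepsilon^2s}\le\frac{\varepsilon^3\rho}{4}.$$

A wrong choice for this column loses $|z|$ per row, and it requires $|\hat z-z|\ge|z|$. If $\rho\ge\varepsilon/4$, the expected loss is at most $\sqrt{\varepsilon^3\rho/4}\le\varepsilon\rho$. Otherwise $z\le-1/2$, and Chebyshev's inequality bounds the expected loss by $\varepsilon^3\rho/2\le\varepsilon\rho$.

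Summing over the columns and the sets $A$, some $r$ candidates have value at least $\langle M,H^*\rangle-\varepsilon w$. Every value is at most $w$, so $r\lceil\ln(1/\varepsilon)\rceil$ greedy choices lose at most another $\varepsilon w$. Give every row its best choice or the zero vector, breaking ties by a fixed rule. This preserves equal rows and equal columns. ∎

**Proof of Theorem 4.1.** Let $D_0$ be the rounded matrix of the $K$-grid from Lemma 3.2. Classes and cells in this proof refer to that grid. We have $\|D-D_0\|^2=O(\mathrm{OPT})$. Since $\mathrm{OPT}\le\|D\|^2$, the number $w$ of ones in $D_0$ is $O(\|D\|^2)$. We may assume $w>0$.

*Structure of the optimum.* Take an optimal factorization. In each row class, let all rows copy the tile memberships of the row with the least error against $D_0$. Then do the same for the columns. Neither operation increases the error against $D_0$. Both preserve unimodality, because copies can be placed together.

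We obtain a rank-$k$ ordered factorization $Z^*$ whose tiles are products of intervals of whole classes, and which satisfies $\Delta=\|D_0-Z^*\|^2=O(\mathrm{OPT})$.

Put $t=\varepsilon/3$. Cut the row order into consecutive groups of $a=\lceil K^t\rceil$ classes. Cut the column order into groups of $a'=\lceil K^{1-2t}\rceil$ classes. The last groups may be smaller.

For a tile $I\times J$, let $I^\circ$ and $J^\circ$ be the unions of the groups contained in $I$ and $J$. Let $H^*$ be the union of all $I^\circ\times J$, and let $V^*$ be the union of all $I\times J^\circ$. Then:

- $H^*$ has at most $\lceil K^{1-t}\rceil$ distinct rows;
- $V^*$ has at most $\lceil K^{2t}\rceil$ distinct columns;
- both are contained in $Z^*$, and at most $h=4kaa'$ cells of $Z^*$ lie outside their union.

*The algorithm.* First cover the $\lceil h/\varepsilon\rceil$ largest cells of ones in $D_0$, or all of them if there are fewer. Any $h$ cells now contain at most $\varepsilon w$ uncovered ones.

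Maintain a matrix $M$ that equals $1$ on uncovered ones, $0$ on covered ones, and $-1/\varepsilon$ on the zeros of $D_0$. Apply Lemma 4.2 to its transpose with $r=\lceil K^{2t}\rceil$, obtaining a matrix $V$ with few distinct columns. If $\langle M,V\rangle\ge\varepsilon w$, add $V$ to the cover and repeat. There are at most $1/\varepsilon$ additions.

Finally, apply Lemma 4.2 to $M$ with $r=\lceil K^{1-t}\rceil$, and add the resulting matrix $H$. All these matrices are constant on cells.

*The error.* Every matrix obtained from Lemma 4.2 has nonnegative inner product with the $M$ of its round. Hence the cover contains at most $\varepsilon w$ zeros of $D_0$.

When the loop stops, $\langle M,V^*\rangle<3\varepsilon w$. Thus $V^*$ contains at most $3\varepsilon w+\Delta/\varepsilon$ uncovered ones. Adding the ones outside $Z^*$ and those in the $h$ exceptional cells, at most $4\varepsilon w+2\Delta/\varepsilon$ uncovered ones lie outside $H^*$.

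If $H^*$ contains $U$ uncovered ones, then $H$ covers at least $\langle M,H\rangle\ge U-\Delta/\varepsilon-2\varepsilon w$ new ones. So at most $6\varepsilon w+3\Delta/\varepsilon$ ones remain. The error against $D$ is therefore $O(\varepsilon\|D\|^2+\mathrm{OPT}/\varepsilon)$.

*The rank.* Sort the rows by their pattern in $H$, and then by class. Sort the columns by their tuple of patterns in the matrices $V$, and then by class.

The initial cells take $O(K^{2-t}/\varepsilon)$ tiles. The matrix $H$ takes at most one tile per row pattern and column class, which is $O_\varepsilon(K^{2-t})$ tiles. There are $O_\varepsilon(K^{2t/\varepsilon})=O_\varepsilon(K^{2/3})$ column tuples, so the union of the matrices $V$ takes $O_\varepsilon(K^{5/3})$ tiles. The total is $O_\varepsilon(k^{2-\varepsilon/3})$. ∎

### A.4 The extensions

**Proof of Theorem 5.1.** Parts 1 and 2 of Lemma 3.2 hold for weighted tiles and real matrices, with the same proofs. The error of a grid is now $\|D-PDQ\|^2$. Part 3 gives an initial error $E_0\le C\cdot\mathrm{OPT}$.

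Run Algorithm 1 with this error and a single level,

$$R=(D-p)/\sqrt{E_0},\qquad\eta=g/2,\qquad B=\lceil g^{-1/2}\rceil.$$

At the end, return one tile per cell, weighted by the cell mean.

A refinement with energy $\theta$ lowers the error by exactly $\theta E_0$. Hence Step succeeds whenever the error exceeds $\mathrm{OPT}+gE_0/2$. The moves of a phase before the last one have total energy less than $g/2$. By Lemma 3.5, the phase uses at most

$$B+O\Bigl(\frac{g\log(2/g)}{Bg^2}\Bigr)=O\bigl(g^{-1/2}\log(2/g)\bigr)$$

steps. Summing over the phases proves the upper bound.

For the lower bound, use the matrix from the proof of Theorem 2.1. In a game of large value, use $(1+\iota\,\xi_{a(u)})/2$ on satisfied edge blocks, $1/2$ on the other edge blocks, and zero elsewhere. This takes at most $k$ weighted tiles. By (4), its error is at most

$$F\Bigl(\frac14-\frac{\iota^2}{8}+o(1)\Bigr)\le F\Bigl(\frac14-\frac1{17L}\Bigr).$$

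In a game of small value, (8) applies to the grid of any weighted factorization of rank at most $(2k+2)^b$, where $b=L^{1/2-\gamma/3}$. Its error is at least

$$\frac F4\bigl(1-\mathbb E_{e,x,y}(\Pi W)^2\bigr)\ge F\Bigl(\frac14-\frac1{144L}\Bigr).$$

The ratio exceeds $1+1/(5L)$. Choose the largest permitted $L$ with $\varepsilon\le1/(5L)$. Then $L=\Theta(1/\varepsilon)$, and $b\ge\varepsilon^{-1/2+\gamma}$ for small $\varepsilon$. ∎

**Proof of Corollary 5.2.** In each variant, a factorization of rank $k$ is constant on the cells of a $(4k+1)$-grid. This is the only property of the optimum that Algorithm 1 uses, so we run it with $K=4k+1$.

Its output is already valid in the cyclic variant. If $D$ is symmetric, replace both final partitions by their common refinement. This does not increase the error, and it at most squares the number of classes. The rounded matrix is symmetric, and one order makes all its cells contiguous.

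The proof of Theorem 2.1 applies unchanged to cyclic factorizations, since it uses only the number of classes of $Z$. For the two symmetric variants, replace $D$ by $\begin{pmatrix}0&D\\D^T&0\end{pmatrix}$. A rank-$k$ factorization of $D$ gives a symmetric one with twice the error. Conversely, the upper right block of a symmetric factorization of rank at most $(2k+2)^b$ is constant on the cells of a $q^\ell$-grid, and its error is counted twice. Both bounds double, so their ratio is unchanged. ∎
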